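\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\bx}{\bar x}
\newcommand{\bpi}{\bar\pi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{Efficient Algorithms for Learning Deep Random ReLU Networks\\ from Arbitrary Smoothed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time algorithm that recovers the weights of a random ReLU network of any constant depth, to any inverse polynomial accuracy, from noisy scalar labels. The network is fully connected, its widths are proportional to the input dimension, and its weights and biases are Gaussian. The inputs come from an \emph{arbitrary and unknown} bounded distribution, chosen independently of the network and perturbed by Gaussian noise of constant variance. The approximation scheme of Daniely, Srebro and Vardi for random networks runs in polynomial time only for constant error. Our algorithm works one layer at a time. It estimates tensors of finite differences of the network without knowing the input density, isolates each unit in these tensors with a sum-of-squares program, and locates the kink of the unit with a sequence of convex programs.
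\end{abstract}

\section{Introduction}

Most provable algorithms for learning neural networks need the network to have one hidden layer, and the inputs to follow a known distribution, usually the Gaussian. We remove both restrictions for networks with random weights. The target is
\[
f(x)=a^\top\sigma\big(W^L\sigma(\cdots\sigma(W^1x+b^1)\cdots)+b^L\big),\qquad \sigma(t)=\max(t,0),\quad x\in\R^n ,
\]
and the learner sees independent examples $(x,y)$ with $\E[y\mid x]=f(x)$.

For $L=1$ and Gaussian inputs, Awasthi, Tang and Vijayaraghavan \cite{ATV} showed that non-degenerate weights suffice for polynomial time learning, and asked for guarantees at higher depth. Daniely, Srebro and Vardi \cite{DSVa} then proved, under a cryptographic assumption, that non-degeneracy does not suffice for three nonlinear layers. They asked whether \emph{random} deep networks can be learned. Their partial answer \cite{DSVb} reaches error $\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$ for any input distribution on the sphere. It fits a polynomial and does not find the weights. This leaves the following question.

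\medskip
\emph{Can a random deep network be recovered in polynomial time when the input distribution is unknown?}
\medskip

We show that it can, for every constant depth, as soon as the inputs contain a constant amount of Gaussian noise. Before the noise is added they may be clustered, lie on a curve, or be the output of a pseudorandom generator. The algorithm makes no queries, and it uses the labels only through averages of inverse polynomial precision.

\paragraph{Conceptual and technical challenges.}
The algorithm of \cite{ATV} decomposes the Hermite coefficients of $f$, which are low-rank tensors. Three things go wrong in our setting.

First, there is no Hermite basis. The input density is unknown, and the output of a hidden layer has no density. We work with averaged \emph{finite differences} of $f$ with respect to the last layer learned so far. At the input layer we learn an estimator for them by training it on networks that we sample ourselves. At a hidden layer we use polynomial extrapolation to compute what an average would have been had a few units been switched on or off.

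Second, these tensors have high rank. A unit contributes a term that is not of rank one, and that can be smaller than the rest by a large polynomial factor, since some units rarely change sign. We never decompose the tensors. We write polynomial constraints of which the weight vector is an \emph{isolated} solution. We then show that an energy-minimizing pseudo-distribution has to put mass near every isolated solution.

Third, knowing a weight vector up to error $n^{-c}$ does not tell us where its unit switches. On clustered inputs the pre-activation can still be wrong by $n^{1/2-c}$. We locate the kink with a linear identity, enforced in a norm that adapts to the unknown distribution of inputs near the kink. Newton's method then gives any desired accuracy.

Section~\ref{sec:related} discusses related work and Section~\ref{sec:main} states the results. Section~\ref{sec:alg} analyzes the algorithm with exact expectations, and Section~\ref{sec:robust} implements it from samples. The appendices prove the structural lemmas.

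\subsection{Model Setup and Preliminaries}

Fix constants $L,B\ge1$, $\rho>0$ and $\beta_1,\dots,\beta_L\ge0$, known to the learner. Let $n_0=n$ and $n/B\le n_k\le Bn$. Put
\[
h^0=x,\qquad z^k=W^kh^{k-1}+b^k\in\R^{n_k},\qquad h^k=\sigma(z^k),\qquad f=a\cdot h^L .
\]
The entries of $W^k$, $b^k$ and $a$ are independent, with laws $\cN(0,1/n_{k-1})$, $\cN(0,\beta_k^2)$ and $\cN(0,1/n_L)$. By homogeneity of $\sigma$, this covers the Xavier and He initializations. We write $z_\nu$ for the pre-activation of a unit $\nu$.

An input is $x=\bx+\rho\xi$, where $\xi\sim\cN(0,\Id)$ and the \emph{center} $\bx$ is drawn independently from an arbitrary distribution on the ball of radius $B\sqrt n$. This distribution is independent of the network and unknown to the learner, who never sees $\bx$. The labels satisfy $\E[y\mid x]=f(x)$ and $\mathrm{Var}(y\mid x)\le B$. The learner first applies a random rotation to the inputs. This preserves the law of the network, and makes every coordinate of $x$ at most $\log n$ in size with probability $1-n^{-\omega(1)}$.

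\paragraph{Conventions.}
We write $|\cdot|$ for Euclidean and Frobenius norms, and $T[Y]$ for the contraction of some modes of $T$ with $Y$. Orders of tensors and degrees of polynomials are constants unless stated otherwise. The letters $c,C$ denote positive constants, and $n$ is large.

A quantity is \emph{tiny} if it is $O(n^{-K})$. Here $K$ can be made any constant, once the orders and degrees in the statement are fixed, by increasing auxiliary constants such as cutoffs and lengths of Taylor expansions. An event is \emph{typical} if it fails with tiny probability, jointly over the network and the inputs. All lemmas hold typically, and tiny additive errors are often omitted. We write $X\prec Y$ or $X=\Op(Y)$ if, for every $\gamma>0$, typically $|X|\le n^\gamma Y+\text{tiny}$. Our random variables have polynomially bounded moments, so $\prec$ is preserved by conditional expectations and by polynomial union bounds. Unless indicated, $\E$ averages over inputs only.

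\paragraph{Gaussian facts.} We use Gaussian concentration and the following standard facts \cite{Jan,Pis,Tro}.
\begin{itemize}
\item[(G1)] For a vector-valued function $F$ of a standard Gaussian, $\|F-\E F\|_{L^q}\le C_q\|\nabla F\|_{L^q}$.
\item[(G2)] A vector-valued polynomial in Gaussians is $\prec$ its $L^2$ norm. So if $w\sim\cN(0,\Id/n)$ is independent of a tensor $T$, Wick's formula gives $T[w]\prec n^{-1/2}|T|$ and $T[w^{\otimes j}]\prec n^{-j/4}|T|$.
\item[(G3)] Let $F_\omega(Y)=\E_\xi F(Y+\omega\xi)$. Then $\nabla^kF_\omega(Y)=\omega^{-k}\E_\xi[F(Y+\omega\xi)He_k(\xi)]$, where $He_k$ is the Hermite tensor. Hence $|\nabla^kF_\omega(Y)|^2\le k!\,\omega^{-2k}\E_\xi|F(Y+\omega\xi)|^2$.
\item[(G4)] Let $M_j$ be matrices of polynomial size with $\|\sum M_jM_j^\top\|,\|\sum M_j^\top M_j\|\le1$. Then $\|\sum\xi_jM_j\|\le C\sqrt{\log n}+u$ with probability at least $1-e^{-u^2/2}$.
\end{itemize}

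\section{Related Work}\label{sec:related}

Non-degenerate networks with one hidden layer are learned by moment methods in \cite{JSA,GLM,BJW,ATV}. The method of \cite{JSA} allows general inputs but must be given their score functions. Positive combinations of bias-free ReLUs were recently shown to be learnable in fully polynomial time under Gaussian inputs \cite{DDWZ,Zhe}. For deep networks, the algorithm of \cite{CKM} takes time exponential in the number of units, and the extraction methods of \cite{RK,CJM} locate kinks by querying the network. Random sparse generative networks are learned in \cite{ABGM}.

The closest work is the approximation scheme of \cite{DSVb}. It needs no input noise and allows more general widths and activations than we do. For ReLU networks its running time bound is exponential in a power of $n$ when $\varepsilon$ is inverse polynomial, whereas ours is polynomial.

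Known lower bounds motivate the model. Under standard assumptions, worst-case networks with two hidden layers are hard to learn on Gaussian inputs \cite{CGKM}, and random networks are hard if the input distribution may depend on the weights \cite{DV}. There are also statistical query lower bounds for some random networks of superlogarithmic depth \cite{DGKP,AAK}.

Several of our tools are borrowed. Estimating averaged derivatives goes back to \cite{HS}, and learning the estimator from unlabeled data is in the spirit of score matching and Riesz regression \cite{Hyv,CNS}. One-sided kernels come from change-point estimation \cite{Mul}. Our rounding step is the Gaussian contraction of \cite{MSS}, which builds on \cite{BKS}. Comparing two independent inputs under a random projection is the method of \cite{HL}, and the kernel recursions are those of \cite{DFS,JGH}. The outline of coarse recovery, refinement and pruning also appears in \cite{DDWZ}.

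\section{Main Results}\label{sec:main}

A unit can be rescaled without changing $f$. We call a network \emph{normalized} if this has been done, layer by layer, so that every row of every $W^k$ has norm one.

\begin{theorem}\label{thm:main}
Fix $L,B,\rho,\beta_1,\dots,\beta_L$ and $A>0$. There is an algorithm, using $n^{O(1)}$ examples and time, with the following property. For every distribution of centers, with probability at least $1-1/n$ over the network, the examples and its own randomness, it outputs:
\begin{enumerate}
\item[(i)] all parameters of the normalized network to within $n^{-A}$, up to a permutation of each layer and, in the last hidden layer only, a sign for each pair $(w_i,b_i)$;
\item[(ii)] a ReLU network $\hat f$ of the same architecture, with two more units in its last hidden layer, such that $\E(f(x)-\hat f(x))^2\le n^{-A}$.
\end{enumerate}
\end{theorem}

The exponent depends on the fixed constants and is very large. The sign ambiguity and the two extra units are already present in \cite{ATV}.

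\paragraph{Difference tensors.}
Fix a layer $\ell$, write $h=h^{\ell-1}$ and $\zeta=z^{\ell-1}$, and view $f$ as a function of $h$. For a function $F$ of $h$ define
\[
D_aF=F|_{h_a=x_a+1}-F|_{h_a=x_a}\quad(\ell=1),\qquad D_aF=\frac{F|_{h_a=\zeta_a}-F|_{h_a=0}}{\zeta_a}\quad(\ell>1).
\]
In the second case we set $D_aF=0$ unless $n^{-K_0}\le|\zeta_a|\le K_0\sqrt{\log n}$, where $K_0$ is an auxiliary constant. Let $D^kF$ be the tensor with entries $D_{a_1}\cdots D_{a_k}F$ for distinct indices, and zero otherwise. We write $F\equiv F'$ if $\E[U(F-F')]$ is tiny for every monomial $U$ in $h$. The same then holds for all polynomials $U$ with polynomially bounded coefficients, even those that depend on the network.

Fix a unit of layer $\ell$ with pre-activation $z=w\cdot h+b$. If $\ell<L$, let $v$ be its vector of outgoing weights and put $\lambda=n_\ell^{-1/2}$, $d=2$. If $\ell=L$, let $a_i$ be its output weight and put $\lambda=|a_i|$, $d=0$. Let
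\[
\omega=\exp(-\log^{2/3}n),\qquad I=\one[\,|z|\le\sqrt\omega\,].
\]
Note that $1/\omega\prec1$. The next lemma replaces the formula for Hermite coefficients in \cite{ATV}. In it, $\sigma_j$ is a smoothed $j$th derivative of $\sigma$ at $z$, $G_m$ is a smoothed $m$th derivative of the unit's influence on the output, and $\pi$ approximates the density of $z$ at zero given the center.

\begin{lemma}[Structure of the tensors]\label{lem:structure}
There are scalars $\sigma_j(x)\prec1$, symmetric tensors $G_m(x)\prec1$ of order $m$ that are independent of $(w,b)$, and a function $\pi(\bx)>0$ with mean $\bpi$, with the following properties.
\begin{enumerate}
\item[(a)] Every flattening of $G_m$ with at least one mode on each side has operator norm $\prec n^{-1/6}$. If $m\ge1$ and $T$ is independent of $v$, then $\langle G_m,T\rangle\prec n^{-1/6}|T|$. For independent inputs $x,x'$,
\[
\langle G_d(x),G_d(x')\rangle=\kappa(\bx,\bx')+\Op(n^{-1/6}),\qquad c\le\kappa\le C .
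\]
\item[(b)] For $j\ge2$ we have $\sigma_j\prec I$, and $Qz\sigma_{j+1}\equiv-(j-1)Q\sigma_j$ whenever $Q(x)$ is independent of $(w,b)$. Also
\[
\E[\sigma_2\mid\bx]=(1+o(1))\pi,\qquad \E[I\mid\bx]=(2+o(1))\sqrt\omega\,\pi,\qquad \E|\sigma_1-\one[z>0]|=o(1),
\]
and $\Pr[\pi<n^{-CK}]\le n^{-K}$ for each constant $K\ge1$, jointly over the network and $\bx$.
\item[(c)] Let $M_k^{(i)}=\sum_{S\subseteq[k]}\sigma_{i+k-|S|}\;w^{\otimes([k]\setminus S)}\otimes G_{|S|}$, where $G_{|S|}$ occupies the modes in $S$. Then $D^kf\equiv T_k$ for a tensor $T_k(x)\prec1$ of the form
\[
T_k=\lambda I\big(M_k^{(0)}+\Op(n^{-1/6})\big)+B_k,\qquad B_k[w^{\otimes j}]\prec n^{-j/40}\quad(0\le j\le k).
\]
If $\ell<L$, then also $T_3=\lambda M_3^{(0)}+B^\circ+\Op(n^{-2/3})$, with $B^\circ\prec1$ independent of $(w,b,v)$.
\end{enumerate}
\end{lemma}

For high accuracy we use a second statistic. Let $\psi$ be smooth, odd and supported on $1\le|\tau|\le2$, with $\int_0^\infty\tau^j\psi(\tau)\,d\tau=\one[j=0]$ for all $j$ up to a large auxiliary constant. Put $\psi_s(\tau)=\psi(\tau/s)/s$. An affine function $e=u\cdot h+b'$ has \emph{weight vector} $u$. It is \emph{$\delta$-small} if $|u|\le\delta$ and $\Pr[|e|>\delta]$ is tiny.

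\begin{lemma}[Window statistics]\label{lem:window}
Let $|\alpha|\in[1/2,2]$, and let $\delta$ and $s$ be fixed negative powers of $n$.
\begin{enumerate}
\item[(a)] Let $t=\alpha z+e$ and $s=\sqrt\delta$, where $e$ and $e'$ are $\delta$-small. Let $u$ be the weight vector of $e+e'$, and let $u_{(i)}$ denote $u$ placed in mode $i$. Then
\[
D^k\big(f\cdot(\psi_s(t)+e'\psi_s'(t))\big)\equiv-\frac{\lambda}{\alpha^2}\Big((e+e')M_k^{(2)}+\sum_{i=1}^ku_{(i)}\otimes M_{k-1}^{(2)}\Big)+\Op\big(\lambda I\delta(\delta+n^{-1/6})\big).
\]
\item[(b)] With probability $1-O(n^{-5})$ we have $|\E[f\psi_s'(\alpha z)]|\ge n^{-C_2}$, where $C_2$ does not depend on $s$. If $\ell=L$, then $\E[f\psi'_s(\alpha z)]/\E[\sigma(z)\psi'_s(\alpha z)]=a_i$ up to a tiny error.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:structure}.

\section{Non-robust Algorithm and Analysis}\label{sec:alg}

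In this section the layers below $\ell$ are known, and expectations are available exactly.

\begin{center}\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: recover layer $\ell$.}
\begin{enumerate}\itemsep0pt
\item Compute a list of candidate directions (Lemma~\ref{lem:list}).
\item For each candidate, locate the kink (Lemma~\ref{lem:locate}) and refine it (Lemma~\ref{lem:newton}). Drop the candidate if a program is infeasible.
\item Discard the results that fail the test of Lemma~\ref{lem:test}. Repeat Step 2 from the weight vectors of the survivors, and remove duplicates up to sign.
\item If $\ell<L$, fix the signs (Lemma~\ref{lem:sign}).
\end{enumerate}}}\end{center}

Each convex program uses a fresh unlabeled sample $\cX$ of polynomial size, with average $\hE$. The sample is large enough that $\hE$ and $\E$ agree up to tiny errors on all monomials times the relevant fixed functions. Pointwise bounds such as those of Lemma~\ref{lem:structure} typically hold at every point of $\cX$.

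We analyze one unit. With probability $1-O(n^{-5})$ it has $\lambda\bpi\ge n^{-C_0}$, where $C_0$ depends only on the model. We assume this. Fix $V=G_d(x')$ for a typical input $x'$, and write $\kappa=\kappa(\bx,\bx')$. The tensor $V$ is used only in the analysis. By (G2), $G_m[w]\prec n^{-1/2}$ for $m\ge1$. Together with Lemma~\ref{lem:structure}(a), this gives the following rule.
\begin{quote}
$(*)$ When $d$ modes of $M_k^{(i)}$ are contracted with $V$, every term is $\Op(n^{-1/6})$ except the one in which $S$ consists of exactly these modes.
\end{quote}

\subsection{Recovering the Directions}

\begin{lemma}\label{lem:list}
For some $c_0>0$, one can compute in polynomial time a list of unit vectors that typically contains a vector within $n^{-c_0}$ of $\pm w$.
\end{lemma}

\begin{proof}
Fix an integer $j_0\ge40(C_0+1)$. For a polynomial $Y(h)$ with values in tensors of order $j_0+d$, let $\cA_r(Y)=\E\big[(D^{r+j_0+d}f)[Y]\big]$. This is a tensor of order $r$.

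\emph{The constraints.} Take $Y=z^{r+j_0-2}\,w^{\otimes j_0}\otimes V$. By Lemma~\ref{lem:structure}(b,c) and $(*)$,
\[
\cA_r(Y)=\pm(r+j_0-2)!\,\lambda\,\E[\sigma_2\kappa]\,w^{\otimes r}+\Op(n^{-1/6}\lambda\bpi),\qquad \E[\sigma_2\kappa]\ge c\bpi .
\]
Guess $\Lambda$ within a factor two of $\lambda\bpi$. Let $r=j_0+2$, and let $J$ be a large even constant. Consider the following system in a vector $u$ and the coefficients of two polynomials $Y,Y'$ of degree at most $J+j_0$:
\begin{gather*}
|u|^2=1,\qquad |Y(x)|^2,\ |Y'(x)|^2\le n^{0.01}\Lambda^{-2}\quad(x\in\cX),\\
|\cA_r(Y)-u^{\otimes r}|^2\le n^{-0.3},\qquad|\cA_J(Y')-u^{\otimes J}|^2\le1/4,
\end{gather*}
together with a polynomial bound on the coefficients. Rescaling the choice above shows that the system has a solution with $u=\hat w:=w/|w|$.

A \emph{pseudo-measure} is a linear functional $\pE$ on polynomials of a large constant degree that is nonnegative on every square times a product of constraints. We do not require $\pE[1]=1$. Pseudo-measures form a cone described by a semidefinite program of polynomial size. The polynomial inequalities below have sum-of-squares proofs, so $\pE$ respects them.

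\emph{Isolation.} Put $\tau=\langle u,\hat w\rangle$, $u_\perp=u-\tau\hat w$ and $X=\hat w^{\otimes j_0}\otimes u_\perp^{\otimes2}$. Then $\langle u^{\otimes r},X\rangle=P(\tau):=\tau^{j_0}(1-\tau^2)^2$. Contract $M^{(0)}_{r+j_0+d}$ with $X\otimes Y$. A term vanishes unless both $u_\perp$ modes lie in $S$. In that case we flatten $G_{|S|}$ along one of them and use Lemma~\ref{lem:structure}(a). By Cauchy--Schwarz,
\[
\langle T_{r+j_0+d}(x),X\otimes Y(x)\rangle^2\le q(x)^2|Y(x)|^2,\qquad 0<q\prec n^{-1/6}\lambda I+n^{-j_0/40}.
\]
Since $\hE q\prec n^{-1/6}\Lambda$, Cauchy--Schwarz over $\cX$ with weights $q$ gives $\langle\cA_r(Y),X\rangle^2\le n^{-0.3}$. Hence $P(\tau)^2\le n^{-1/4}$. Taking powers,
\begin{equation}\label{eq:iso}
\pE[P(\tau)^{2m}]\le n^{-m/4}\,\pE[1]\qquad\text{for any constant }m .
\end{equation}

\emph{Mass near $w$.} Let $\varphi=u^{\otimes J}$ and $M=\pE[\varphi\varphi^\top]$. The constraints on $Y'$ give
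\[
\tfrac38\le\langle\cA_J(Y'),\varphi\rangle\le\tfrac18+2n^{0.01}\Lambda^{-2}\,\hE\,\big|T_{J+j_0+d}[\varphi]\big|^2+\text{tiny}.
\]
The last average is a positive semidefinite form in $\varphi$ of trace $\prec1$. So $\pE[1]\le n^{C_1}|M|$ with $C_1=2C_0+1$. It is essential that $C_1$ does not depend on $J$.

The algorithm maximizes the concave function $\pE[1]-|M|^2/2$ to within $1/10$. The optimum is nonnegative, so $\pE[1]\le3n^{2C_1}$. Adding a point mass of weight $1/2$ at the true solution would raise the objective by $3/8-\pE[\tau^{2J}]/2$. Therefore
\[
\mu:=\pE[\tau^J]\ge\pE[\tau^{2J}]\ge1/2 .
\]
Let $\theta=n^{-1/(16r)}$. By considering the cases $1-\tau^2\le\theta$, $|\tau|\le\theta$, and neither, we get
\[
\tau^J(1-\tau^2)\le\theta\tau^J+\theta^J+\theta^{-2mr}P(\tau)^{2m}\qquad\text{on }[-1,1].
\]
This is a univariate inequality, so it has a sum-of-squares proof from $1-\tau^2\ge0$. For large $J$ and $m$, \eqref{eq:iso} and the bound on $\pE[1]$ now give $\pE[\tau^J(1-\tau^2)]\le2\theta\mu$.

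\emph{Rounding.} Guess $\mu$ within a factor $1\pm1/n$, divide $\pE$ and $M$ by the guess, and let $\cT=\pE[\varphi^{\otimes3}]$. Put $\varphi_*=\hat w^{\otimes J}$. The matrix $\cT[\varphi_*]=\pE[\tau^J\varphi\varphi^\top]$ is positive semidefinite. Its trace and its quadratic form at $\varphi_*$ are both $1+O(\theta)$. From this and Cauchy--Schwarz,
\[
|\cT[\varphi_*]-\varphi_*\varphi_*^\top|=O(\sqrt\theta),\qquad|M\varphi_*-\varphi_*|=O(\sqrt\theta).
\]
Let $Q=(\Id+M)^{-1/2}$ and $\cT'=\pE[(Q\varphi)^{\otimes3}]$. For a vector $p$ and a matrix $H$,
\[
\langle\cT',p\otimes H\rangle^2\le\pE\langle p,Q\varphi\rangle^2\cdot\pE|HQ\varphi|^2\le|p|^2|H|^2 .
\]
Since $Q^{\pm1}\varphi_*=2^{\mp1/2}\varphi_*+O(\sqrt\theta)$, it follows that $|\cT'[\varphi_*]-2^{-3/2}\varphi_*\varphi_*^\top|=O(\sqrt\theta)$.

Draw a standard Gaussian $\xi=\xi_1\varphi_*+\xi_\perp$. With probability at least $1/2$, we have $\|\cT'[\xi_\perp]\|\le C\sqrt{\log n}$ by (G4), and $|\cT'[\xi_\perp]\varphi_*|=O(\sqrt\theta)$ by Markov's inequality. Independently, $\xi_1\ge10C\sqrt{\log n}$ with probability $n^{-O(1)}$. Then the top eigenvector of $\cT'[\xi]$ is within $O(\sqrt\theta)$ of $\pm\varphi_*$. The top singular vector of its one-mode flattening is within $O(\sqrt\theta)$ of $\pm\hat w$. We repeat polynomially many times for every guess, and note that $|w|=1+\Op(n^{-1/2})$.
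\end{proof}

\subsection{Locating the Kink}

We are now given a unit vector $u_0$ with $|u_0-w|\le\delta_0=n^{-c_0}$, where $c_0\le1/6$. The case $u_0\approx-w$ is identical after replacing $(z,\sigma_j)$ by $(-z,(-1)^j\sigma_j)$. Put $\gamma=c_0/20$.

We choose, in this order, a large integer $p$, a number $\varepsilon$ that is a very large negative power of $n$, and a large even $k$. Terms of order $\varepsilon$ will be multiplied only by $n^{O(p)}$, so they are harmless.

Let $\Pi$ project orthogonally to $u_0$. For $j\in\{k,k+1\}$, let $A_j(U)$ be $\E[U\,D^{j+d}f][u_0^{\otimes j}]$ with $\Pi$ applied to the remaining $d$ modes. We have $|\Pi w|\le\delta_0$, $G_m[u_0]\prec\delta_0$ and $B_{j+d}[u_0^{\otimes j}]\prec(n^{-1/40}+\delta_0)^j$. So Lemma~\ref{lem:structure}(c) gives
\begin{equation}\label{eq:A}
A_j(U)=\E\big[U\big(\lambda\sigma_jG_d+\Op(\lambda\delta_0I+\varepsilon^2)\big)\big].
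\end{equation}

The main errors here live on the unknown window $I$. The following gauge measures errors relative to that window without knowing it. Let $R$ be a linear map from polynomials of degree at most $k+2p$ to tensors. Define $\|R\|$ as the least $\eta$ for which there are tensors $H(x)$, $x\in\cX$, and a polynomial $Y$ of degree at most $k$, with values in tensors of order $d$ and coefficients at most $n^2$, such that:
\begin{itemize}
\item $R(U)=\hE[HU]$ up to a tiny tolerance for every monomial $U$;
\item $|Y|\le\eta$ on $\cX$;
\item for every polynomial $\Delta(h)$ of degree at most $p$, with coefficient norm $|\Delta|_{\rm coef}$,
\[
\hE\big[|H|\Delta^2\big]\le\sum_{i=0}^pn^{2\gamma i}\big\langle A_k,\,Y|\nabla^i\Delta|^2\big\rangle+\varepsilon|\Delta|_{\rm coef}^2 .
\]
\end{itemize}
Here $\langle A_k,Y\rangle$ applies each entry of $A_k$ to the matching entry of $Y$ and sums. With slack variables for $|H(x)|$, the last condition is a linear matrix inequality. So $\|R\|$ can be minimized over an affine family of maps $R$ by semidefinite programming.

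\begin{claim}\label{clm:gauge}
Let $\eta$ be a fixed negative power of $n$.
\begin{enumerate}
\item[(i)] If $R(U)=\E[HU]$ for a function $H\prec\lambda\eta I+\varepsilon^2$ chosen before $\cX$, then $\|R\|\prec\eta$.
\item[(ii)] If $\|R\|\prec\eta$, then $R(1)\prec\lambda\bpi\eta$.
\item[(iii)] Suppose $\|R\|\prec\eta$, and let $e$ be affine with weight vector $\prec\eta$ and bias $O(n)$. Suppose that for some $j\in\{2,k+1\}$ and some $\alpha_0$ with $c\le|\alpha_0|\le C$,
\[
\langle R(U),V\rangle=\alpha_0\lambda\,\E\big[U\big(e\,\sigma_j\langle G_d,V\rangle+\Op((\eta+\delta_0|e|)I+\varepsilon)\big)\big].
\]
Then $e$ is $n^{4\gamma}\eta$-small.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Take $Y=n^{\gamma'}\eta z^{k-2}V$ for any small $\gamma'>0$. Fix $\Delta$, and put $a_i=|\E[\nabla^i\Delta\mid\bx]|$ and $a_{>i}=\sum_{j>i}a_j$. Given $\bx$, the vector $h$ is an $O(1)$-Lipschitz function of $\xi$. So (G1) and downward induction give $\nabla^i\Delta-\E[\nabla^i\Delta\mid\bx]\prec a_{>i}$. By \eqref{eq:A} and Lemma~\ref{lem:structure}(a,b), up to terms absorbed by the $\varepsilon$ slack,
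\begin{align*}
\langle A_k,Y|\nabla^i\Delta|^2\rangle&=n^{\gamma'}\eta\lambda\,\E\big[\big((k-2)!\,\sigma_2\kappa+\Op(\delta_0I)\big)|\nabla^i\Delta|^2\big]\\
&\ge n^{\gamma'}\eta\lambda\,\E\big[\pi\big(ca_i^2-\Op(a_{>i}^2)\big)\big].
\end{align*}
With the weights $n^{2\gamma i}$, each negative term is absorbed by later positive ones. The sum is thus at least $c\,n^{\gamma'}\eta\lambda\,\E[\pi\sum_ia_i^2]$. The left side is $\prec\eta\lambda\,\E[\pi\sum_ia_i^2]$.

(ii) Taking $\Delta=1$ and using \eqref{eq:A} gives $\hE|H|\prec\lambda\bpi\eta$.

(iii) Let $\bar e=\E[e\mid\bx]$, so that $e-\bar e\prec\eta$. Put $\eta_1=n^{2\gamma}\eta$ and $\Xi=\E[\pi(\bar e^{2p}+\eta_1^{2p})]$. Taking $\Delta=e^p$ gives $\hE[|H|e^{2p}]\prec\lambda\eta\,\Xi$. Let $U=z^{j-2}e^{2p-1}$. Since $|e|^{2p-1}\le e^{2p}/\eta_1+\eta_1^{2p-1}$, we get $R(U)\prec\lambda n^{-2\gamma}\Xi$. On the other hand, the hypothesis and Lemma~\ref{lem:structure}(a,b) give
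\[
|\langle R(U),V\rangle|\ge c\lambda\,\E[\pi\bar e^{2p}]-\Op(\lambda n^{-2\gamma}\Xi).
\]
Hence $\E[\pi\bar e^{2p}]\le\eta_1^{2p}$. For every $K$,
\[
\Pr[|\bar e|>n^\gamma\eta_1]\le\Pr[\pi<n^{-CK}]+n^{CK-2p\gamma},
\]
which is tiny when $K$, and then $p$, are large.
\end{proof}

The identity $z\sigma_{k+1}\equiv-(k-1)\sigma_k$ is linear in $z$. It plays the role that the Hermite recurrence plays in \cite{ATV}.

\begin{lemma}\label{lem:locate}
Given $u_0$, one can find in polynomial time an affine $t$ such that $t-z$ is $n^{4\gamma}\delta_0$-small.
\end{lemma}

\begin{proof}
Let $R_t(U)=A_{k+1}(tU)+(k-1)A_k(U)$. Minimize $\|R_t\|$ over all $t$ with weight vector within $\delta_0$ of $u_0$ and bias at most $n$ in size. By \eqref{eq:A} and the identity, with $e=t-z$,
\[
R_t(U)=\E\big[U\big(\lambda e\,\sigma_{k+1}G_d+\Op((1+|e|)(\lambda\delta_0I+\varepsilon^2))\big)\big].
\]
Claim~\ref{clm:gauge}(i) gives $\|R_z\|\prec\delta_0$. Apply Claim~\ref{clm:gauge}(iii) to the minimizer.
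\end{proof}

\begin{lemma}\label{lem:newton}
Given $u_0$ and a constant $A'$, one can find in polynomial time an affine $t$ such that $t-\alpha z$ is $n^{-A'}$-small for some $\alpha=1+o(1)$.
\end{lemma}

\begin{proof}
Suppose $t-\alpha z$ is $n^{-\gamma}\delta$-small with $\delta\le\delta_1:=n^{5\gamma}\delta_0$. Adjust $\alpha$ so that the weight vector of $e=t-\alpha z$ is orthogonal to $u_0$. Then $e$ is $\delta$-small. With $s=\sqrt\delta$, let
\[
R^j_{e'}(U)=\E\big[U\,D^j\big(f\cdot(\psi_s(t)+e'\psi'_s(t))\big)\big].
\]
Minimize $\|R^d_{e'}\|+\|R^{d+1}_{e'}\|$ over affine $e'$ such that $|e'|\le\delta$ on $\cX$, and whose weight vector is orthogonal to $u_0$ and has norm at most $\delta$. By the VC bound for halfspaces, every such $e'$ is $\delta$-small. The choice $e'=-e$ is feasible. By Lemma~\ref{lem:window}(a) and Claim~\ref{clm:gauge}(i), it has value $\prec\eta:=\delta\delta_1$.

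Let $e'$ be the minimizer, and let $u$ be the weight vector of $e+e'$. Contract $d$ modes of $R^{d+1}_{e'}(1)$ with $V$, and apply $\Pi$ to the last mode. We use $(*)$, $|\Pi w|\le\delta_0$, and $V[u]\prec n^{-1/6}\delta$ when $d=2$. By Lemma~\ref{lem:window}(a) the result is
\[
-\alpha^{-2}\lambda\,\E[\sigma_2\kappa]\,u+\Op(\lambda\bpi\eta).
\]
So $u\prec\eta$ by Claim~\ref{clm:gauge}(ii). In the same way,
\[
\langle R^d_{e'}(U),V\rangle=-\alpha^{-2}\lambda\,\E\big[U\big((e+e')\sigma_2\langle G_d,V\rangle+\Op(\eta I)\big)\big].
\]
By Claim~\ref{clm:gauge}(iii), $t+e'-\alpha z$ is $n^{4\gamma}\eta$-small. We may therefore repeat with $t+e'$ and $\delta\sqrt{\delta_0}$ in place of $t$ and $\delta$. Starting from Lemma~\ref{lem:locate}, a constant number of rounds suffices. Their constants are chosen from the last round to the first.
\end{proof}

\subsection{Removing False Candidates}

The list may contain vectors unrelated to any unit. We remove them by testing for a kink at a very small scale. Call $t=u\cdot h+b'$ \emph{spread} if $|u|=1$, $\|u\|_\infty\le2n^{-1/2}\log n$ and $|b'|\le n$. In this subsection gradients are taken in $x$, and $\theta=n^{-10}$.

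\begin{claim}\label{clm:transversal}
Let $t$ be spread. Let $S$ be either a set of at most two units below layer $\ell$, or a single unit in a layer $k\ge\ell$. Suppose that $\nabla t(x)$ is within $\theta$ of $\mathrm{span}\{\nabla z_\nu(x):\nu\in S\}$ with probability at least $n^{-O(1)}$. Then $S$ is a single unit of layer $\ell$, and $u$ is within $n^{-c}$ of its weight vector up to sign. Here $c>0$ depends only on the model.
\end{claim}

\begin{proof}
Write $x=x_2+\rho'\xi$ and $x'=x_2+\rho'\xi'$, where $\rho'$ is a small constant and $x_2$ carries the rest of the noise. By Cauchy--Schwarz, the event holds at both $x$ and $x'$ with probability at least $n^{-O(1)}$. A unit \emph{flips} if its sign differs at $x$ and $x'$. By Lemma~\ref{lem:basic}(a), only $O(\sqrt{\rho'}\,n)$ units flip.

There is $c_1>0$ such that any fixed set $F$ of at least $n^{1-c_1}$ units typically contains a flip. To see this, apply Lemma~\ref{lem:local} with center $x_2$. For typical $x_2$, all but $n^{1-c_1}/2$ units have $|\E[z_\mu\mid x_2]|\le c\sqrt{\log n}$. For these, $\min(\sigma(z_\mu(x)),\sigma(-z_\mu(x')),1)$ has conditional mean at least $n^{-1/10}$. The sum of these variables over $F$ is $O(\sqrt{|F|})$-Lipschitz in $(\xi,\xi')$, so it is positive by Gaussian concentration. The exceptional set of $x_2$ does not depend on $F$.

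At a typical pair in the event, choose $g=t-\sum_{\nu\in S}\alpha_\nu z_\nu$ with $|\nabla g(x')|\le\theta$. Telescoping the product of Jacobians gives
\[
\nabla g(x')=\nabla g(x)+\sum_{\mu\text{ flips}}\pm\frac{\partial g}{\partial h_\mu}(x')\,\nabla z_\mu(x).
\]
Also $\nabla g(x)$ is within $\theta$ of the span of the $\nabla z_\nu(x)$, $\nu\in S$. For small $\rho'$, Lemma~\ref{lem:basic}(c) therefore gives $\partial g/\partial h_\mu(x')=O(\theta)$ for every flipped $\mu\notin S$. It also gives $\alpha_\nu=O(1)$.

If $S$ lies below layer $\ell$, then $u_a=O(\theta)$ for all flipped $a\notin S$ in layer $\ell-1$. This is impossible, because $|u_a|\ge1/n$ on $\Omega(n/\log^2n)$ coordinates.

If $S=\{\nu\}$ lies in a layer $k>\ell$, then some flipped $\mu$ in layer $k-1$ has $|W^k_{\nu\mu}|\ge1/n$. So $\alpha_\nu=O(n\theta)$, hence $u_a=O(n\theta)$ for flipped $a$, which is again impossible.

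If $k=\ell$ and $\nu$ has weight vector $w$, then $u_a=\alpha_\nu w_a+O(\theta)$ for flipped $a$. Round $\alpha_\nu$ to a multiple of $\theta$. For some fixed value $\alpha$, the set $\{a:|u_a-\alpha w_a|>1/n\}$ contains no flip with probability at least $n^{-O(1)}$. So this set has fewer than $n^{1-c_1}$ elements, and $|u-\alpha w|^2\prec n^{-c_1}$.

For $\ell=1$ we have $\nabla t=u$, and the bounds on the $u_a$ follow directly, for all $a$, from $|\nabla g(x')|\le\theta$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $s=n^{-C_3}$ for a large constant $C_3$. Accept $t$ if it is spread and $|\E[f\psi_s'(t)]|\ge n^{-C_2}/2$. With probability $1-O(n^{-4})$, every sufficiently accurate normalized estimate of a unit of layer $\ell$ is accepted. Every accepted $t$ has weight vector within $n^{-c}$ of that of a unit of layer $\ell$, up to sign.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:window}(b). Suppose $t$ is spread and close to no unit of layer $\ell$. Write $x=x_1+r\xi$ with $r=s^{0.9}$, and let $S=\{\nu:|z_\nu(x_1)|\le nr\}$. Freeze each unit outside $S$ in its state at $x_1$, so that it is linear or zero. This changes the network at $x$ only with exponentially small probability. By induction over layers, along any direction orthogonal to $\{\nabla z_\nu(x_1)\}_{\nu\in S}$, every unit of the frozen network is affine, with the slope that it has at $x_1$.

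Below, the exponents $O(1)$ do not depend on $C_3$. By Lemma~\ref{lem:basic}(a) and Markov's inequality, $\Pr[|S|\ge j]\le n^{O(1)}r^j$ for $j=2,3$. By Claim~\ref{clm:transversal} applied to $x_1$, each of its events has probability less than $s^3$. As $|\psi_s'|=O(s^{-2})$, these events and the event $|S|\ge3$ contribute at most $n^{O(1)}s^{0.7}$. Two cases remain.

If $|S|\le1$, integrate along a direction as above in which $t$ has slope at least $\theta$. We integrate $\psi_s'$ against an affine function times a Gaussian density of width at least $r\theta\ge s^{0.95}$. The first $100$ moments of $\psi'$ vanish, so by Taylor's theorem the result is at most $n^{O(1)}s$.

If $|S|=2$, use such a direction for those units of $S$ that lie below layer $\ell$. Along it $t$ is affine and $f$ is a constant plus $O(|t|/\theta)$. The constant contributes as in the previous case, and the rest contributes $O(1/(r\theta^2))$. This case has probability at most $n^{O(1)}r^2$.

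Altogether $|\E[f\psi'_s(t)]|\le n^{O(1)}s^{0.7}$, which is less than $n^{-C_2}/4$ for large $C_3$.
\end{proof}

\subsection{Fixing the Signs}

\begin{lemma}\label{lem:sign}
Let $\ell<L$. Given a sufficiently accurate estimate $t$ of $\pm z/|w|$, one can determine the sign.
\end{lemma}

\begin{proof}
Negate $t$ if necessary so that $\Pr[t>0]\ge1/3$, and let $u_0$ be its weight vector. Compute $X=\E[D^3f][u_0]$ and $\hat V=A_k(t^{k-2})/(k-2)!$. By \eqref{eq:A}, $\hat V=\lambda\E[\sigma_2G_2]+\Op(\delta_0\lambda\bpi)$.

The matrix $B^\circ[w]$ is $\prec n^{-1/2}$ and independent of $v$. So Lemma~\ref{lem:structure}(a,c) and $(*)$ give $X\prec\lambda$ and $\langle X,G_2(x')\rangle=\pm\lambda\E_x[\sigma_1\kappa]+\Op(\lambda n^{-1/6})$. Hence
\[
\lambda^{-2}\langle X,\hat V\rangle=\pm\E\big[\one[z(x)>0]\,\kappa(\bx,\bx')\,\pi(\bx')\big]+o(\bpi).
\]
This is at least $c\bpi$ if the sign is $+$, and at most $o(\bpi)$ if it is $-$. Finally, $\bpi$ is known within a constant factor from $\Pr[|t|\le\sqrt\omega]$.
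\end{proof}

\section{Robustness Analysis}\label{sec:robust}

\subsection{Estimating the Difference Tensors}

The tensors $D^kF$ involve values of $f$ at points for which we have no labels. We can still estimate their averages.

\begin{lemma}\label{lem:estimate}
Suppose the layers below $\ell$ are known. Let $F$ be $f$, $f\psi_s(t)$, $f\psi'_s(t)$ or $f\psi_s'(t)h_a$, with $t$ and $s$ as in Lemma~\ref{lem:window}(a). For every monomial $U$, one can estimate $\E[U\,D^kF]$ with tiny error in polynomial time.
\end{lemma}

\begin{proof}
Fix an entry, with index set $\mathsf a$, and let $\Lambda(F)$ be the corresponding expectation. A \emph{probe} is an estimator $N^{-1}\sum_{m\le N}\theta_mF(x_m)$ on fresh examples, with weights computed from inputs only. Its norm is $(N^{-1}\sum\theta_m^2)^{1/2}$. In each case $F$ is $f$ times a known function, so we can use the labels in place of $f$. For a probe of polynomial norm, this adds a tiny error when $N$ is a large polynomial.

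The function $t$ depends on the network. To remove this dependence, round $\alpha$ to a multiple of $\delta/n$ and expand $F$ to order $J$ in $e=t-\alpha z$. The remainder is typically $O(s^{J-3})$, and $n^{O(J)}$ always. The expansion is a combination, with total coefficient size $n^{O(J)}$, of \emph{basic} functions: $f$ itself, and $f\psi_s^{(j)}(\alpha z)M(h)$ with $M$ a monomial. Over all units and rounded $\alpha$ there are polynomially many of these.

It suffices to construct, for all $J$ and all large $K$, a single probe that has error $n^{O(J)-K}$ on every basic function and norm $n^{o(K)}$, where $o(K)$ does not depend on $J$. We then take $J$ to be a small constant multiple of $K$, and choose the tiny probability in the definition of $\delta$-small last.

\emph{First layer.} The quantity $\Lambda(F)$ is a signed sum of terms $\E[U(x)F(x+p)]$, where $p$ is a $0/1$ vector supported on $\mathsf a$. Shifting the noise gives
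\[
\E[U(x)F(x+p)]=\E\big[F(x)\,U(x-p)\exp(p\cdot\xi/\rho-|p|^2/2\rho^2)\big].
\]
So weights $\theta_m$ with the required properties exist, and their norm $n^{O(1)}$ does not depend on $J$ or $K$. They involve the unobserved noise, but we can learn equally good ones.

Sample polynomially many networks from the model. For each one, its basic functions are known, and $\Lambda$ can be estimated on them from unlabeled inputs. Choose $\theta\in\R^N$, subject to the norm bound, to minimize the total squared error. This is a norm-constrained linear regression in which each sampled network is one data point, and its features are polynomially bounded outside a negligible event. By uniform convergence, $\theta$ has tiny mean squared error on a fresh network. The target network is independent of the inputs and of the simulation, so it is such a network. Markov's inequality completes this case.

\emph{Later layers.} Now $\Lambda(F)$ is a signed sum of terms
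\[
\E\Big[U'\prod_{a\in\mathsf a}U_a(\zeta_a)\cdot F|_{h_{\mathsf a}=\tau}\Big],\qquad\text{each }\tau_a\text{ being }\zeta_a\text{ or }0 .
\]
Here $U'$ is a monomial in the other coordinates. Each $U_a$ is polynomially bounded and supported on $[-R,R]$, where $R=K_0\sqrt{\log n}$.

Let $q=K\log n$ and $R'=c\sqrt q$. Let $E_a=[0,R']$ if $\tau_a=\zeta_a$, and $E_a=[-R',0]$ otherwise. By the inequalities of Chebyshev and Nikolskii, every polynomial $P$ of degree at most $q$ satisfies
\[
\max_{[-R,R]}|P|\le q^{O(1)}\exp\big(2q\sqrt{R/R'}\big)\|P\|_{L^2(E_a)} .
\]
So there is a function $\theta_a$ supported on $E_a$, of size $n^{O(K^{3/4})}$, with the same moments as $U_a$ up to degree $q$. It is computed by a Legendre expansion. Our probe has weights $U'\prod_a\theta_a(\zeta_a)$. On their support $h_{\mathsf a}=\tau$, so the bias of the probe is
\[
\E\Big[U'\Big(\prod_a\theta_a(\zeta_a)-\prod_aU_a(\zeta_a)\Big)F|_{h_{\mathsf a}=\tau}\Big].
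\]

A basic function has the form $\Phi(z^\ell)M(h)$, with $\Phi$ independent of layer $\ell$. By Lemma~\ref{lem:smooth}, applied to the columns of $W^\ell$ outside $\mathsf a$, we may replace $\Phi$ by its smoothing. By (G3) and Claim~\ref{clm:contract}(i), the $j$th derivatives in $\tau$ of the smoothing are $\prec n^{O(J)-j/4}$. So, up to a tiny error, $F|_{h_{\mathsf a}=\tau}$ may be replaced by a polynomial in $\tau$ of constant degree. Its coefficients have size $n^{O(J)}$ and are independent of the incoming weights of the units in $\mathsf a$.

Condition on $\bx$ and apply Lemma~\ref{lem:local}. The bias becomes the integral of $\prod\theta_a-\prod U_a$ against a polynomial of constant degree times a product of Gaussian densities of variance $\Theta(1)$. Telescope the difference so that each term has a factor $\theta_a-U_a$, whose moments vanish up to degree $q$. The $j$th derivative of such a density is at most $C^{j+1}\sqrt{j!}$. For small $c$, the density is therefore within $O(e^{-q})$ of its Taylor polynomial of degree $q/2$ on $[-R',R']$. The bias is at most $n^{O(J)+O(K^{3/4})-K}$, which suffices after doubling $K$.
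\end{proof}

\subsection{Wrapping up the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that the layers below $\ell$ are known exactly, and run Algorithm 1 with the estimates of Lemma~\ref{lem:estimate}. Section~\ref{sec:alg} tolerates tiny errors in all expectations. Its programs have polynomially bounded variables and its sum-of-squares proofs have polynomially bounded coefficients, so approximate solutions by the ellipsoid method suffice.

Take $c_0$ smaller than the exponent in Lemma~\ref{lem:test}. By Lemmas~\ref{lem:list} and~\ref{lem:newton}, Step 2 produces an accurate estimate of every unit. By Lemma~\ref{lem:test}, these estimates survive Step 3, and every survivor is a valid starting point for Lemma~\ref{lem:newton}. So after Step 3 we hold only $n^{-A'}$-accurate estimates of true units, and all units occur. Distinct units have nearly orthogonal weights, so duplicates are recognized. Lemma~\ref{lem:sign} fixes the signs.

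The lower layers are in fact known only after normalization, and only approximately. Normalization multiplies $h$ by a diagonal matrix $\Id+\Op(n^{-1/2})$ that is independent of layers $\ell,\dots,L$. The vector $w$, and every mode of every tensor in Lemmas~\ref{lem:structure} and~\ref{lem:window}, are multiplied by its inverse. This preserves their assertions, since the proof of the bound on $B_k$ allows any fixed bounded matrix in front of $w$. In Lemma~\ref{lem:estimate}, the constantly many functions $\theta_a,U_a$ are dilated, which a union bound over a fine grid of dilations covers.

Next, the algorithm evaluates the lower layers at polynomially many fresh inputs. It applies to these values functions that are polynomially Lipschitz away from polynomially many thresholds. By Lemma~\ref{lem:basic}(a), typically no value is extremely close to a threshold. So for every $A'$ there is $A''$ such that accuracy $n^{-A''}$ below layer $\ell$ changes all data of the programs by tiny amounts, and yields accuracy $n^{-A'}$ in layer $\ell$. We choose these $L$ exponents from the last layer to the first.

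Lemma~\ref{lem:window}(b) gives the output weights. The ratio there is unaffected by the unknown sign, because $\E[z\psi_s'(\alpha z)]$ is tiny. The total failure probability is $O(n^{-4})$. This proves (i).

For (ii), since $\sigma(z)-\sigma(-z)=z$, the unknown signs change the network by an affine function of $h^{L-1}$. We fit this function $g$ by norm-constrained least squares and implement it as $\sigma(g)-\sigma(-g)$.
\end{proof}

\section{Conclusion}

Random ReLU networks of constant depth and proportional width can be recovered in polynomial time from noisy examples, under any bounded input distribution with a constant amount of Gaussian noise. The result concerns polynomial time solvability, and the algorithm is far from practical. We leave open whether prediction to inverse polynomial error is possible with no input noise, and whether the theorem extends to growing depth or to widths of different polynomial orders.

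\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{AAK} N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT 2021.
\bibitem{ABGM} S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML 2014.
\bibitem{ATV} P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS 2021.
\bibitem{BJW} A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT 2019.
\bibitem{BKS} B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
\bibitem{CJM} N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO 2020.
\bibitem{CGKM} S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS 2022.
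\bibitem{CKM} S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.
\bibitem{CNS} V. Chernozhukov, W. Newey, R. Singh. Automatic debiased machine learning of causal and structural effects. Econometrica, 2022.
\bibitem{DFS} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS 2016.
\bibitem{DSVa} A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.
\bibitem{DSVb} A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.
\bibitem{DV} A. Daniely, G. Vardi. Hardness of learning neural networks with natural weights. NeurIPS 2020.
\bibitem{DGKP} A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of random deep networks. SODA 2020.
\bibitem{DDWZ} I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
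\bibitem{GLM} R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR 2018.
\bibitem{HL} P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist., 1993.
\bibitem{HS} W. H\"ardle, T. Stoker. Investigating smooth multiple regression by the method of average derivatives. JASA, 1989.
\bibitem{Hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. JMLR, 2005.
\bibitem{JGH} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS 2018.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JSA} M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity. arXiv:1506.08473.
\bibitem{MSS} T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
\bibitem{Mul} H.-G. M\"uller. Change-points in nonparametric regression analysis. Ann. Statist., 1992.
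\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
\bibitem{RK} D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML 2020.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{Zhe} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
\end{thebibliography}

\appendix

\section{Properties of Random Networks}

When convenient, we absorb $b^k$ into $W^k$ as one more column, by appending the constant coordinate $\beta_k\sqrt{n_{k-1}}$ to $h^{k-1}$. All entries of $W^k$ are then identically distributed.

\begin{lemma}\label{lem:basic}
The following hold with probability $1-n^{-\omega(1)}$.
\begin{enumerate}
\item[(a)] $\|W^k\|=O(1)$, $|h^k(x)|=\Theta(\sqrt n)$ and $|z_\nu(x)|\le\log n$. For each fixed $\tau$, at most $C\tau n+\log^2n$ units have $|z_\nu(x)|\le\tau$. (Moreover, $j$ given units all satisfy this with probability $O(\tau^j)+n^{-\omega(1)}$.)
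\item[(b)] Let $x,x'$ have independent noise and arbitrary centers. The Gram matrix of $h^k(x),h^k(x')$, divided by $n_k$, is within $\Op(n^{-1/2})$ of a matrix that is determined by the centers and has eigenvalues in $[c,C]$.
\item[(c)] $|\sum_\nu\alpha_\nu\nabla z_\nu(x)|\ge c|\alpha|$ for all $\alpha$ supported on at most $cn$ units.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\|W^k\|$ is standard. Given the layers below $k$, the pairs $(z_\nu(x),z_\nu(x'))$ in layer $k$ are independent centered Gaussians with a common covariance. Parts (a) and (b) follow by induction from Bernstein's inequality. For $k=0$ the limit in (b) is the normalized Gram matrix of the centers plus $\rho^2\Id$. For a non-degenerate Gaussian pair $(Z,Z')$, the Gram matrix of $\sigma(Z),\sigma(Z')$ is non-singular and depends smoothly on the covariance.

For (c), suppose that $J=\partial h^{k-1}/\partial x$ has $|J|^2\ge cn$. As $\|J\|=O(1)$, it has $\Omega(n)$ singular values of size $\Omega(1)$. Fix a set $S$ of at most $c'n$ units, with part $S_k$ in layer $k$. Let $Q$ project orthogonally to the gradients of the units of $S$ below layer $k$. The vectors $Q\nabla z_\nu=QJ^\top W^k_\nu$, $\nu\in S_k$, are independent Gaussians. For small $c'$ their least singular value is $\Omega(1)$ with probability $1-e^{-\Omega(n)}$, which allows a union bound over $S$. In particular every $\nabla z_\nu$ has norm $\Omega(1)$. A constant fraction of the units are active, so the hypothesis on $J$ passes to the next layer. The gradients in $S$ thus form a block triangular system with $L$ well-conditioned diagonal blocks and bounded off-diagonal blocks.
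\end{proof}

The next lemma says that a function of a random layer can be smoothed without changing its average over inputs. Let $m_0=\lceil\sqrt{\log n}\rceil$ and $\varrho=1-\omega^2$, and define $c_q$ by $1-(1-X)^{m_0}=\sum_{q=1}^{m_0}c_qX^q$. Then $\sum c_q=1$ and $\sum|c_q|\le2^{m_0}$. Note that $2^{m_0}=\omega^{-o(1)}$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\Gamma$ have independent $\cN(0,1/n')$ entries, with $n'=\Theta(n)$. Let $H(x)$ and $F(x,\cdot)$ be independent of $\Gamma$, with $F$ polynomially bounded. Suppose that for independent $x,x'$, the cosine of the angle between $H(x)$ and $H(x')$ is at most $1-c$ in size with probability $1-n^{-\omega(1)}$. Put $\omega_q^2=(1-\varrho^{2q})|H(x)|^2/n'$ and
\[
\cS F(x,Y)=\sum_qc_qF_{\omega_q}(x,\varrho^qY).
\]
Then $\E[F(x,\Gamma H(x))-\cS F(x,\Gamma H(x))]$ has mean square $n^{-\omega(1)}$ over $\Gamma$.
\end{lemma}

\begin{proof}
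Expand $F(x,\cdot)$ in Hermite polynomials for the law of $\Gamma H(x)$. The operator $1-\cS$ multiplies the part $F_j(x)$ of degree $j$ by $(1-\varrho^j)^{m_0}\le(j\omega^2)^{m_0}$. By Mehler's formula, the mean square is
\[
\E_{x,x'}\sum_j\cos^j(H(x),H(x'))\,(1-\varrho^j)^{2m_0}\langle F_j(x),F_j(x')\rangle .
\]
Finally $\sup_j(1-c)^j(j\omega^2)^{2m_0}\le(Cm_0\omega^2)^{2m_0}=\exp(-\Omega(\log^{7/6}n))$.
\end{proof}

By Lemma~\ref{lem:basic}(b), the hypothesis holds for $H=h^k$. It still holds after constantly many coordinates of a layer are removed or changed by $\Op(1)$.

\begin{lemma}[Local Gaussianity]\label{lem:local}
Let $\zeta$ be the pre-activations of constantly many units in one layer, and let $\mu=\E[\zeta\mid\bx]$. Given $\bx$ and the lower layers, the coordinates of $\mu$ are independent centered Gaussians of variance $O(1)$. There is $\varsigma=\Theta(1)$, determined by $\bx$ and the lower layers, with the following property. Let $Q(x)$ be independent of the incoming weights of these units, and let $Q$ and $\phi$ be polynomially bounded. Then
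\[
\E[Q\,\phi(\zeta)\mid\bx]=\int\phi\,P\;d\cN(\mu,\varsigma^2\Id)+\text{tiny}.
\]
Here $P$ is a polynomial of constant degree whose coefficients differ from those of the constant $\E[Q\mid\bx]$ by $\Op(n^{-1/4}\E[|Q|\mid\bx])$.
\end{lemma}

\begin{proof}
Condition on $\bx$ and the lower layers, and write $\zeta=\Gamma h$, where $\Gamma$ has entries of variance $1/n'$. Let $\Pi$ project orthogonally to $\E h$, and condition also on $\Gamma(\Id-\Pi)$, which determines $\mu$. Then $\zeta=\mu(x)+\varsigma(x)g(x)$, where $\varsigma(x)=|\Pi h|/\sqrt{n'}$ and $g(x)$ is standard Gaussian over $\Gamma$.

By Gaussian concentration, $(\mu(x),\varsigma(x))=(\mu,\varsigma)+\Op(n^{-1/2})$ for a number $\varsigma$, and $\varsigma=\Theta(1)$ by Lemma~\ref{lem:basic}(b). Since $\Pi h$ is centered and $O(1)$-Lipschitz, the cosine between $\Pi h(x)$ and $\Pi h(x')$ is $\prec n^{-1/2}$.

Expand $\phi(\mu(x)+\varsigma(x)g)$ in Hermite polynomials of $g$. By Mehler's formula, the degrees above a large constant contribute a tiny amount. Each remaining coefficient is the integral of $\phi$ against a polynomial times the density of $\cN(\mu(x),\varsigma(x)^2\Id)$. Expand this integrand around $(\mu,\varsigma)$ to a large constant order. This gives the stated form, and the corrections are $\Op(n^{-1/2}\E|Q|)$. The leading coefficients are $\E[Q\,He_j(g(x))]/j!$. For $j\ge1$ they have mean square $\prec n^{-1/2}(\E|Q|)^2$ by Mehler's formula, and (G2) applies.
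\end{proof}

\begin{claim}\label{clm:contract}
Let $Y\sim\cN(0,\varsigma^2\Id)$ with $\varsigma=\Theta(1)$, and $v_1,\dots,v_k\sim\cN(0,\Id/n')$, be independent vectors of dimension $\Theta(n)$. Let $\tau\prec1$ be fixed. Let $H$ be a symmetric tensor of order $j$ that depends on these vectors only through $Y+\sum\tau_av_a$. Then the contraction of $H$ with $j$ of the $v_a$ is:
\begin{enumerate}\itemsep0pt
\item[(i)] $\prec n^{-j/4}|H|$ in all cases;
\item[(ii)] $\prec n^{-j/2}|H|$ if no vector is repeated;
\item[(iii)] $\prec n^{-j/2}(|H|+|\tr H|)$ if the only repetition is one vector used twice.
\end{enumerate}
Here $\tr$ contracts two modes.
\end{claim}

\begin{proof}
Given $Y+\sum\tau_av_a$, the $v_a$ are Gaussian. Their means have norm $\prec n^{-1/2}$, and their covariances are $(\one[a=b]/n'+\Op(n^{-2}))\Id$. Use Wick's formula and (G2). Each unpaired mode costs $n^{-1/2}$. Since $|\tr H|\le C\sqrt n|H|$, a pair of modes costs $n^{-1/2}$ for equal vectors and $n^{-3/2}$ for distinct ones. For (iii), keep the term $\tr H/n'$ as it is.
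\end{proof}

\section{Expressions for the Difference Tensors}\label{app:structure}

Let $Z=Wh$ be the pre-activations of the other units of layer $\ell$. A function $g$ of $Z$, determined by the layers above $\ell$, has \emph{size} $\eta$ if $g(Z)\prec\eta$ for $Z\sim\cN(0,\varsigma^2\Id)$, uniformly in $\varsigma=\Theta(1)$.

\subsection{Expanding in the output of one unit}

\begin{claim}\label{clm:expand}
In averages against polynomially bounded functions independent of the layers above $\ell$, and at all points used by $D^k$, we may replace $f$ by a finite sum $\sum_p\sigma(z)^pg_p(Z)$, with tiny error. Each $g_p$ has size $n^{-p/4}$. Moreover $g_1$ has size $\lambda$, each $g_p$ with $p\ge2$ has size $\lambda n^{-1/4}$, and $g_0$ is independent of $v$. For $\ell<L$ we have $g_1=v\cdot\Theta(Z)$, where $\Theta=\partial f/\partial z^{\ell+1}$ in the network with the unit removed.
\end{claim}

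\begin{proof}
For $\ell=L$ we have $f=g_0+a_i\sigma(z)$. Otherwise write $f=\Phi(Y+\sigma(z)v)$, where $Y$ is the input to layer $\ell+1$ from the other units and $\Phi=a\cdot h^L$. By Lemma~\ref{lem:smooth}, we may replace this by $\sum_qc_q\Phi_{\omega_q}(\varrho^qY+\sigma(z)v)$. Expand in $\sigma(z)$, with
\[
g_p=\frac1{p!}\sum_qc_q\nabla^p\Phi_{\omega_q}(\varrho^qY)[v^{\otimes p}] ,
\]
and set $g_p=0$ on the negligible event that $|\sigma(Z)|<c\sqrt n$. Since $\Phi\prec1$, (G3) and Claim~\ref{clm:contract} give size $n^{-p/4}$, size $n^{-1/2}$ for $p=1$, and a tiny remainder.

For $p=2$, note that $\tr\nabla^2\Phi_{\omega_q}=\omega_q^{-1}a\cdot\E_\xi[(\nabla h^L)\xi]$. The last vector has norm $O(\sqrt n)$ and is independent of $a$. So the trace is $\prec1$, and $g_2$ has size $1/n$. Finally, $g_1$ is the smoothing of $v\cdot\nabla\Phi(Y)=v\cdot\Theta$, and Lemma~\ref{lem:smooth} lets us undo this smoothing.
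\end{proof}

Now fix an entry of $D^k$ with index set $\mathsf a$, and let $\tau$ be the value given to $h_{\mathsf a}$. Write $z=Y_0+w_{\mathsf a}\cdot\tau$ and $Z=Y_1+W_{\mathsf a}\tau$. Two applications of Lemma~\ref{lem:smooth} replace a product $\phi(z)g(Z)$ by $\phi^\sharp(\tau)g^\sharp(\tau)$, where
\[
\phi^\sharp(\tau)=\sum_qc_q\phi_{\omega_q}(\varrho^qY_0+w_{\mathsf a}\cdot\tau),\qquad g^\sharp(\tau)=\sum_qc_qg_{\omega_q}(\varrho^qY_1+W_{\mathsf a}\tau).
\]
The entry of $D^k$ of a smooth function of $\tau$ is the average of its mixed derivative $\partial_{\mathsf a}$ over a box in which $\tau\prec1$. The cutoff in the definition of $D_a$ is active with tiny probability, so we can now drop it. By (G3) and Claim~\ref{clm:contract}(ii), if $g$ has size $\eta$ then
\begin{equation}\label{eq:entry}
\partial_Sg^\sharp\prec\eta\,n^{-|S|/2}\qquad(S\subseteq\mathsf a).
\end{equation}

Define $\sigma_j=\sum_qc_q(\sigma_{\omega_q})^{(j)}(\varrho^qz)$, with $\omega_q$ computed from the whole vector $h$. Since $w_a\prec n^{-1/2}$,
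\begin{equation}\label{eq:sigma}
\partial_S\sigma^\sharp=\big(\sigma_{|S|}+\Op(n^{-1/2})\big)\prod_{a\in S}w_a .
\end{equation}

\subsection{The tensors $G_m$}

For $\ell=L$, put $G_0=\mathrm{sign}(a_i)$ and $G_m=0$ for $m\ge1$. Everything in this subsection is then immediate. Let $\ell<L$.

The vector $\Theta$ is computed by backpropagation. Each coordinate met on the way is the inner product of $a$ with an independent vector of norm $O(1)$, so it is typically at most $n^{-1/2}\log n$. Clip all these coordinates at that level, and replace each step function by a ramp of width $n^{-1/3}$. Call the result $\tilde\Theta$. By induction over layers, $\tilde\Theta$ is $\Op(n^{-1/6})$-Lipschitz. Only $O(n^{2/3})$ units lie on a ramp, so $\Theta-\tilde\Theta$ has size $n^{-1/6}$. Hence $\tilde g=v\cdot\tilde\Theta$ differs from $g_1$ by a function of size $\lambda n^{-1/6}$. Put
\[
H_m=\lambda^{-1}\sum_qc_q\nabla^m\tilde g_{\omega_q}(\varrho^qZ),
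\]
and let $G_m$ be $(W^\top)^{\otimes m}H_m$ with the entries that have a repeated index set to zero. Its entries are $\prec n^{-m/2}$, and it is independent of $(w,b)$. We claim that
\begin{equation}\label{eq:g}
\partial_Sg_1^\sharp=\lambda\big((G_{|S|})_S+\Op(n^{-1/6}n^{-|S|/2})\big).
\end{equation}

By \eqref{eq:entry} we may replace $g_1$ by $\tilde g$. The Laplacian of $\tilde\Theta_{\omega'}$ is $\E_\xi[(\nabla\tilde\Theta)\xi]/\omega'$, which is $\prec n^{1/3}$ for $\omega'=\omega_q/\sqrt2$. Splitting the smoothing into two halves and using (G3), we get $\tr\nabla^{m+2}\tilde g_{\omega_q}\prec\lambda n^{1/3}$. By Claim~\ref{clm:contract}(ii,iii), one further derivative in any $\tau_a$ therefore gains a factor $n^{-1/6}$. So we may move $\tau$ to $\varrho^qh_{\mathsf a}$, where the argument becomes $\varrho^qZ$. Restoring the coordinates in $\mathsf a$ changes $\omega_q^2$ by $\Op(1/n)$. By the heat equation and the trace bound, this costs a relative error $\Op(n^{-2/3})$. This proves \eqref{eq:g}.

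\begin{proof}[Proof of Lemma~\ref{lem:structure}(a)]
\emph{Flattenings.} Let $T$ be a unit tensor of order $j\ge1$. Then
\[
\nabla^j\tilde\Theta_{\omega'}[T]=(\omega')^{1-j}\,\E_\xi\big[(\nabla\tilde\Theta)\,T[He_{j-1}(\xi)]\big]
\]
is $\prec n^{-1/6}$ at every point, uniformly in $T$. By splitting the smoothing and using (G3), the same bound holds for $\nabla^m\tilde\Theta_{\omega_q}[T]$ when $m\ge j$. Now $H_m$ is a Gaussian series in the standard variables $v_i/\lambda$. The case $j=m$ gives the bound on inner products. The cases $j<m$ bound both variance parameters in (G4), which gives the bound on flattenings.

Both bounds pass to $G_m$. Indeed $\|W\|=O(1)$, and deleting repeated indices is a constant times the average, over random partitions of the coordinates, of restricting the $i$th mode to the $i$th part.

\emph{Positivity.} Let primes refer to $x'$. Given $Z$ and $Z'$, the matrix $W$ differs from a fresh Gaussian matrix $\tilde W$ by a matrix of rank two and norm $O(1)$. As $\|H_2\|\prec n^{-1/6}$, using $\tilde W$ changes $G_2$ by $\Op(n^{-1/6})$. The sum
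\[
\sum_{a\ne b}(\tilde W_a^\top H_2\tilde W_b)(\tilde W_a^\top H_2'\tilde W_b)
\]
has mean $(1-1/n_{\ell-1})\langle H_2,H_2'\rangle$ and variance $\Op(1/n)$. Next, $\langle H_2,H_2'\rangle$ is a quadratic form in $v/\lambda$ whose matrix has Frobenius norm $\prec n^{-1/6}$. By (G2),
\begin{equation}\label{eq:pos}
\langle G_2,G_2'\rangle=\sum_{q,q'}c_qc_{q'}\big\langle\nabla^2\Theta_{\omega_q}(\varrho^qZ),\nabla^2\Theta_{\omega'_{q'}}(\varrho^{q'}Z')\big\rangle+\Op(n^{-1/6}).
\end{equation}

Let $(X,X')$ have independent coordinate pairs, each a non-degenerate Gaussian with given variances and covariance $u$. Concentration of Gaussian quadratic forms, applied to $a$ and then to the rows of each layer, gives
\begin{equation}\label{eq:ntk}
\langle\Theta(X),\Theta(X')\rangle=\cK(u)+\Op(n^{-1/2}),\qquad\cK(u)=\prod_{k>\ell}\Big(\frac14+\frac{\arcsin r_k(u)}{2\pi}\Big).
\end{equation}
Here $r_k\in[0,1-c]$ is the limiting correlation in layer $k$, and each factor is the probability that a unit of that layer is active at both points.

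The first two derivatives of $\E[\sigma(X_1)\sigma(X_1')]$ in $u$ are $\Pr[X_1,X_1'>0]$ and the density of $(X_1,X_1')$ at the origin. Both are $\Omega(1)$. So each $r_k$ is increasing and convex in $u$, and $r_{\ell+1}''\ge c$. Each factor of $\cK$ is thus positive, increasing and convex, and $c\le\cK''\le C$.

Take $X=\varrho^qZ+\omega_q\xi$ and $X'=\varrho^{q'}Z'+\omega'_{q'}\xi'$, where $\xi,\xi'$ have correlation $\theta$. Then $u=u_{qq'}+\theta\omega_q\omega'_{q'}$, where $u_{qq'}$ is the value at $\theta=0$. By Mehler's formula, the average of \eqref{eq:ntk} over $\xi,\xi'$ is
\[
\sum_m\frac{(\theta\omega_q\omega'_{q'})^m}{m!}\big\langle\nabla^m\Theta_{\omega_q}(\varrho^qZ),\nabla^m\Theta_{\omega'_{q'}}(\varrho^{q'}Z')\big\rangle ,
\]
a power series in $\theta$ whose coefficients have absolute sum $O(1)$. A second difference with step $n^{-1/6}$ shows that the inner product in \eqref{eq:pos} is $\cK''(u_{qq'})+\Op(n^{-1/6})$.

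The $u_{qq'}$ differ from each other by $O(m_0\omega^2)$, and $4^{m_0}m_0\omega^2=o(1)$. So $\sum c_qc_{q'}\cK''(u_{qq'})=\Theta(1)$. By Lemma~\ref{lem:basic}(b), this sum is within $\Op(n^{-1/2})$ of a function $\kappa$ of the centers.
\end{proof}

\subsection{The remaining statements}

We use the following consequence of Taylor's theorem. Let $\phi$ be polynomially bounded and supported within $n^{-c}$ of zero. Up to a tiny error, the smoothing of $\phi$ and its derivatives depend only on constantly many moments of $\phi$. So $\phi$ may be replaced by the combination of derivatives of the Dirac mass $\mathsf D$ with the same moments. The smoothing of $\mathsf D^{(j)}$ is $\sigma_{j+2}$.

\begin{proof}[Proof of Lemma~\ref{lem:structure}(b)]
Since $\omega_q=O(\omega\sqrt{m_0})$, Gaussian tails give $\sigma_j\prec I$ for $j\ge2$. Let $\phi$ be smooth and supported in $[-1/n,1/n]$, with integral one and many vanishing moments. By Lemma~\ref{lem:smooth}, $Q\sigma_j\equiv Q\phi^{(j-2)}(z)$, and this may be multiplied by the polynomial $z$. The function $z\phi^{(j-1)}+(j-1)\phi^{(j-2)}=(z\phi)^{(j-1)}$ has vanishing moments, which proves the identity.

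Let $\pi$ be the density at zero of the law $\cN(\mu,\varsigma^2)$ in Lemma~\ref{lem:local}. Its lower tail bound follows from the Gaussian tail of $\mu$. On the window this density is $\pi(1+O(\sqrt\omega\log n))$. By Lemma~\ref{lem:basic}(b), we may treat the $\omega_q$ as functions of the center, at a cost $\Op(n^{-1/2}I)$. As a function of $z$, $\sigma_2$ has integral $\sum c_q\varrho^{-q}=1+o(1)$ and absolute integral $O(2^{m_0})$. Lemma~\ref{lem:local} with $Q=1$ now gives both conditional expectations. Finally $\E|\sigma_1-\one[z>0]|=O(2^{m_0}\E I)=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}(c)]
Let the entries of $T_k$ be the averages of $\partial_{\mathsf a}\sum_p(\sigma^p)^\sharp g_p^\sharp$ over the box. Then $D^kf\equiv T_k$. By the product rule and \eqref{eq:entry}, the norm of the $p$th term is $\prec$ the size of $g_p$. So $T_k\prec1$, and the terms with $p\ge2$ are $\Op(\lambda n^{-1/4})$.

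By \eqref{eq:sigma} and \eqref{eq:g}, the term $p=1$ is $\lambda(M_k^{(0)}+\Op(n^{-1/6}))$. Here we use that only an $O(1/n)$ fraction of entries have a repeated index. The term $p=0$ is independent of $(w,b,v)$, and for $k=3$ we call it $B^\circ$.

Let $B_k$ be the term $p=0$ when $I=1$, and all of $T_k$ when $I=0$. In the second case, up to a tiny error, $(\sigma^p)^\sharp$ is either zero or the smoothing of the polynomial $z^p$. Expand that polynomial into $O(n^p)$ monomials in $(w,b)$. Each is $\prec1$, and by \eqref{eq:entry} it multiplies a tensor of norm $\prec n^{p/2}$ that is independent of $(w,b)$. By (G2) and the size of $g_p$, the contraction of the $p$th term with $w^{\otimes j}$ is
\[
\prec\min\big(n^{2p-j/4},\,n^{-p/4}\big)\le n^{-j/40}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
It suffices to treat $\alpha$ in a polynomially fine grid, so we may fix $\alpha$. We take $\alpha=1$, since other values only rescale $s$ and give the factor $\alpha^{-2}$. For a polynomial $P$ of bounded degree and $p\ge1$, the moment conditions on $\psi$ give
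\[
\int\psi_s^{(j)}P=0,\qquad\int\sigma^p\psi_s^{(j)}P=(-1)^j(z^pP)^{(j)}(0).
\]
So $\sigma^p\psi_s^{(j)}$ may be replaced by zero if $p=0$ or $p>j$, and by a constant times $\mathsf D^{(j-p)}$ otherwise. For $j=p=1$ the constant is $-1$.

(a) Up to a tiny error, $\psi_s(t)+e'\psi_s'(t)$ equals the finite sum
\[
\psi_s(z)+\sum_{j\ge1}\Big(\frac{e^j}{j!}+\frac{e'e^{j-1}}{(j-1)!}\Big)\psi_s^{(j)}(z).
\]
Expand the brackets into monomials in $h$, apply Claim~\ref{clm:expand} and the smoothing to each monomial, and collect terms. Only terms with $1\le p\le j$ remain. Differentiating a factor $e$ or $e'$ produces its weight vector, which has norm at most $\delta$. So by \eqref{eq:entry}, the terms with $j\ge2$ contribute $\Op(\lambda I\delta^2)$. The term $j=1$ is $-(e+e')\mathsf D^\sharp g_1^\sharp$. The product rule, \eqref{eq:g} and the analogue of \eqref{eq:sigma} for $\mathsf D$ give the stated expression.

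(b) In the same way, smoothing only in $w$, we get $\E[f\psi_s'(z)]=-\E[\sigma_2g_1]$ and $\E[\sigma(z)\psi_s'(z)]=-\E\sigma_2$, while $\E[z\psi_s'(z)]$ is tiny. This settles the case $\ell=L$. For $\ell<L$ the first quantity is $-v\cdot\E[\sigma_2\Theta]$. By \eqref{eq:ntk} and Lemma~\ref{lem:structure}(b),
\[
|\E[\sigma_2\Theta]|^2=\E\big[\sigma_2\sigma_2'\langle\Theta,\Theta'\rangle\big]\ge c\bpi^2 .
\]
The vector $v$ is independent of $\E[\sigma_2\Theta]$. So $|v\cdot\E[\sigma_2\Theta]|\ge n^{-6}\bpi$ with probability $1-O(n^{-5})$.
\end{proof}

\end{document}
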